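# Virtual Strategy Nodes Overfit: Tight Sample Bounds for Lattice Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice influence maximization (LIM) distributes a budget of $K$ lattice steps over $d$ marketing strategies in an $n$-node network. Chen, Wu and Yu solve it with about $Mn/(\varepsilon^2\mathit{OPT})$ reverse reachable (RR) sets, where $M=\min(K\ln d,\ d\ln K)$. We determine what can take the place of $M$.

For their recommended algorithm IMM-VSN, which turns strategies into virtual nodes, $M$ is too small and the stated $1-1/e-\varepsilon$ guarantee is false. When $d$ is large and $K$ is a large constant times $d$, the ratio can fall below any given constant, however ties are broken. For large $K\ge d$, every algorithm that sees only anonymous virtual nodes needs $\Omega(K\ln d\cdot n/\mathit{OPT})$ RR sets for a constant ratio.

For algorithms that use the lattice order, $M$ can be replaced by $M^*=\kappa\ln(ed/\kappa)\le d$, where $\kappa=\min(d,K)$. This holds for all monotone DR-submodular activation functions, and it yields a corrected virtual-node algorithm within the originally claimed running time. For $d$ above an absolute constant, $M^*$ is optimal among algorithms that learn the propagation probabilities only from RR sets.

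**Keywords:** lattice influence maximization, reverse influence sampling, sample complexity, lower bounds

## 1 Introduction

Influence maximization asks for seed nodes that trigger a large cascade in a social network [10]. In its lattice version, a marketer divides a budget $k$ among $d$ strategies in steps of size $\delta$, and the resulting mix activates seeds at random. We write $K=k/\delta$ for the number of steps.

Chen, Wu and Yu [5] give two algorithms for this problem, both adapted from IMM [15]. IMM-PRR runs greedy on the lattice. IMM-VSN applies when strategies activate nodes independently. It replaces each strategy by $K$ virtual nodes, selects $K$ of these $dK$ nodes greedily, and gives each strategy as many steps as it has selected nodes.

Both algorithms choose their sample size in proportion to $M=\min(K\ln d,\ d\ln K)$. The second branch of this minimum is what makes fine lattices look cheap: it lets the running time of IMM-VSN grow only polylogarithmically in $K$.

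In this paper we ask how far $M$ can be improved. For IMM-VSN, the second branch is not attainable at all. Greedy selects the virtual nodes that happened to occur often in the sample, and converting them to a mix afterwards does not undo this. Our counterexample has no edges and only linear activation curves. It defeats every algorithm that treats the virtual nodes as an ordinary coverage instance.

The lattice problem itself needs far fewer samples. We show that a monotone lattice-submodular function of $d$ variables has a one-sided net of size $O(1/\eta)^d$ at relative accuracy $\eta$, whatever the granularity. This replaces $M$ by $M^*\le d$. For fixed large $d$, anonymous virtual nodes therefore need a sample that is linear in $K$, while the lattice needs one that is independent of $K$.

In summary, our contributions are as follows.

(a) We refute the guarantee of IMM-VSN (Theorem 2). For large $K\ge d$, we prove that anonymous virtual nodes require $\Omega(K\ln d\cdot n/\mathit{OPT})$ RR sets (Theorem 1).

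(b) For greedy on virtual nodes, we show that the first branch of the bound of [5] is tight within a factor of about $4.67$, for small fixed $\varepsilon$ and large $d,K$ (Theorem 3).

(c) We prove that $M^*$ suffices (Theorem 4). We use this to repair IMM-VSN under the assumptions of its running-time analysis (Theorem 5).

(d) We prove a matching lower bound for algorithms that learn the propagation probabilities only from RR sets, when $d$ exceeds an absolute constant (Theorem 6).

The reduction theorem of [5] (their Theorem 2) is not affected. Neither are their experiments, all of which have $K\le d$.

### 1.1 Related Work

Reverse influence sampling is due to Borgs et al. [2]. Chen [4] found a stopping-time gap in the analysis of IMM. The problem we identify is different, and it persists with his workaround, which [5] already uses.

The closest upper bound to ours is that of Chen, Zhang and Zhao [6] for continuous mixes. They use a Euclidean net, so their sample size contains $d$ times a logarithm of Lipschitz constants. Theorem 4 has no such factor and needs no continuity assumption. For virtual RR sets, an additive-error version of it follows from the VC dimension of orthants, as in [9]. That argument does not cover general activation functions.

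Sadeh et al. [11] and Spaeh et al. [14] bound the number of simulations for classical influence maximization by union bounds over seed sets. Seddighin [12] and Zhang [16] remove the budget factor from its running time by truncating reverse searches. Our lower bounds count RR sets, so they are consistent with these results.

We borrow several ideas. Encoding a solution by quantized marginal values appears in Ene and Nguyen [8]. Our selection routine uses decreasing thresholds [1] with multi-step increments, as in Soma and Yoshida [13]. The proof of Theorem 6 is a standard Fano-type argument.

## 2 Model and Problem Definition

We follow [5], with the numbering of its arXiv version, and measure mixes in lattice steps. Influence propagates by the triggering model in a graph with $n$ nodes and $m$ edges, and $\sigma(S)$ is the spread of a seed set $S$. A mix $\mathbf x\in\mathbb Z_+^d$ makes each node $v$ a seed independently with probability $h_v(\mathbf x)$, where $h_v$ is monotone and DR-submodular. The expected spread $g(\mathbf x)$ is then also monotone and DR-submodular. Let $|\mathbf x|=\sum_jx_j$ and $\mathit{OPT}=\max_{|\mathbf x|\le K}g(\mathbf x)$.

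Under *independent strategy activation*, $h_v(\mathbf x)=1-\prod_{j\in S_v}(1-q_{v,j}(x_j))$. Each curve $q_{v,j}$ is nondecreasing and concave with $q_{v,j}(0)=0$, and we take it to be constant beyond $K$.

An RR set $R$ consists of the nodes that reach a uniformly random root in a random live-edge graph. It is used in two ways.

- As a *partial* RR set, it defines $f_R(\mathbf x)=1-\prod_{v\in R}(1-h_v(\mathbf x))$.
- As a *virtual* RR set, it is extended by nodes from the sets $U_j=\{u_{j,1},\dots,u_{j,K}\}$. Independently for each $v\in R$ and $j\in S_v$, we add at most one node of $U_j$, choosing $u_{j,i}$ with probability $q_{v,j}(i)-q_{v,j}(i-1)$. Then $f_R(\mathbf x)$ indicates that $R$ contains some $u_{j,i}$ with $i\le x_j$.

In both cases $g=n\,\mathbb E f_R$, and $\theta$ samples give the estimate $\hat g=\frac n\theta\sum_Rf_R$. RR sets without virtual nodes count towards $\theta$, as they must for $\hat g$ to be unbiased.

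IMM-VSN runs greedy maximum coverage to select a set $S$ of $K$ virtual nodes, and returns $x_j=|S\cap U_j|$. Its sampling phase has parameters $\lambda'$ and $\lambda^*$. Both are $\Theta(nM)$ when the accuracy $\varepsilon$ and the confidence $\ell$ are fixed and $M\ge\ln n$.

The phase tries $y=n/2,n/4,\dots\ge1$ with $\lambda'/y$ RR sets, and stops once the estimated spread exceeds $(1+\sqrt2\varepsilon)y$. It then extends the sample to $\lambda^*/\mathit{LB}$ sets. Here $\mathit{LB}\ge y$ if it stopped, and $\mathit{LB}=1$ otherwise. We use only two consequences, which hold whether the estimate is taken before or after the conversion to a mix.

- **(S1)** The final sample size is $\theta\le\max(\lambda',\lambda^*)+1$.
- **(S2)** Either $\theta\ge\lambda^*$, or some $K$ virtual nodes cover at least $\lambda'/n$ of the final RR sets.

**Definition 1 (Anonymous algorithm).** An anonymous algorithm receives the $dK$ virtual nodes under a uniformly random relabeling, and sees only the virtual nodes of each RR set. It may stop sampling adaptively and use unlimited computation. It returns at most $K$ virtual nodes, which are converted to a mix as above.

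Greedy is such an algorithm. By the usual union bound over at most $(ed)^K$ sets, it reaches ratio $1-1/e-\varepsilon$ with probability $1-e^{-t}$ from $O((K\ln(ed)+t)\,n/(\varepsilon^2\mathit{OPT}))$ RR sets.

## 3 Lower Bounds for Virtual Strategy Nodes

The argument in [5, Section 3.3, items (d) and (e)] takes the union bound only over prefixes of the sets $U_j$, because the output is converted to prefixes. However, the greedy guarantee concerns the empirical coverage of the set *before* conversion. Conversion never lowers the true spread, but it can destroy the empirical coverage. We show that this gap cannot be closed.

### 3.1 A Counterexample to the Guarantee of IMM-VSN

Fix $\rho\in(0,1)$ and let $a=\rho/3$. The instance $I_\rho(d,K)$ has $n=d$ isolated users, each with a personal strategy. User 1 has the curve $q(i)=i/K$, and all others have $q(i)=ai/K$. Thus $\mathit{OPT}=1=\max_v\sigma(\{v\})$, and every feasible mix satisfies
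$$g(\mathbf x)\le x_1/K+\rho/3. \tag{1}$$

Call the nodes of $U_1$ *good* and the other virtual nodes *bad*. An RR set contains at most one virtual node. It contains a given good node with probability $1/(dK)$, and a given bad node with probability $p=a/(dK)$. The *count* of a node is the number of sampled RR sets that contain it.

**Lemma 1.** *There is $c=c(\rho)>0$ such that, for $K\ge d$, the following holds with probability $1-o(1)$ as $d\to\infty$. For every $\theta\le c\,dK\ln d$ there is an integer $T=T(\theta)\ge1$ such that, in the first $\theta$ RR sets:*

1. *at most $\rho K/3$ good nodes have count at least $T$;*
2. *for each $0\le t<T$, at least $K\sqrt d$ bad nodes have count exactly $t$;*
3. *if $\theta\ge dK$, at least $K\sqrt d$ bad nodes have count exactly $T$.*

*Proof.* Let $\mu=\theta/(dK)$, $\mu_0=\rho/6$ and $T=\lceil\max(\mu,\mu_0)/\mu_0\rceil$. The sum of the good counts is binomial with mean $\mu K$. By the Chernoff bound, it is at most $2\max(\mu,\mu_0)K$ except with probability $e^{-\mu_0K/3}$. In that case at most $2\mu_0K$ good nodes have count at least $T$, which is item 1.

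If $\mu\le\mu_0$, then $T=1$ and at most $dK/6$ nodes have positive count. This gives item 2, and item 3 is vacuous.

If $\mu>\mu_0$, then $T\le2\mu/\mu_0$. For $0\le t\le T$, a bad node has count $t$ with probability
$$\binom\theta t p^t(1-p)^{\theta-t}\ \ge\ (a\mu_0/2)^{T}e^{-2a\mu}\ \ge\ e^{-C_\rho\mu},$$
where we used $\binom\theta t\ge(\theta/t)^t$ for $t\ge1$, and $C_\rho$ depends only on $\rho$. With $c=1/(4C_\rho)$, this probability is at least $d^{-1/4}$.

The number of bad nodes with count $t$ thus has mean at least $(d-1)Kd^{-1/4}$. Changing one RR set changes it by at most 2. By McDiarmid's inequality, it is below $K\sqrt d$ with probability $\exp(-\Omega(K\sqrt d/\ln d))$. A union bound over the $O(dK\ln^2d)$ pairs $(\theta,t)$ finishes the proof. □

**Theorem 1.** *For every $\rho\in(0,1)$ there is $c>0$ such that the following holds for all large $d$ and all $K\ge d$. Every anonymous algorithm that draws at most $cK\ln d\cdot n/\mathit{OPT}$ RR sets on $I_\rho(d,K)$ has expected ratio at most $\rho$.*

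*Proof.* The set $H$ of good labels is a uniformly random $K$-subset. As a function of $H$, the probability of any transcript of samples and output is proportional to $\prod_{u\in H}a^{-\mathrm{count}(u)}$.

Condition on the transcript and on the number of good nodes with each count. Within each count class, the good nodes are then a uniformly random subset. The conditioning also determines whether items 1 and 2 of Lemma 1 hold at the stopping time.

If they hold, an output node with count below $T$ is good with probability at most $K/(K\sqrt d)$. The conditional expectation of $x_1$ is then at most $\rho K/3+K/\sqrt d$. By Eq. (1) and Lemma 1, the expected spread is at most $2\rho/3+o(1)$. □

**Theorem 2.** *Fix $\varepsilon,\ell>0$ and $\rho\in(0,1)$. There is an integer $C$ such that, with probability $1-o(1)$ as $d\to\infty$, IMM-VSN returns a mix of spread at most $\rho\cdot\mathit{OPT}$ on $I_\rho(d,K)$ in each of the following cases:*

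1. *$K=Cd$, and ties are broken in any way;*
2. *$K\ge Cd$, and ties are broken uniformly at random.*

*In particular, Theorem 3 of [5] is false.*

*Proof.* For $K\ge d\ge3$ we have $M=d\ln K$. By (S1), $\theta\le Ad^2\ln K$ for a constant $A=A(\varepsilon,\ell)$. Let $C=\lceil2A/c\rceil$, with $c$ from Lemma 1. If $K\ge Cd$ and $d\ge C$, then $K/\ln K\ge Cd/(2\ln d)$, so $\theta\le c\,dK\ln d$. Lemma 1 therefore applies to the final sample. Since no RR set contains two virtual nodes, greedy returns $K$ nodes of largest count.

In case 2, the number of selected good nodes with count below $T$ has conditional expectation at most $K/\sqrt d$. It is thus $o(K)$ with probability $1-o(1)$. Item 1 of the lemma and Eq. (1) give the claim.

In case 1, (S2) says that either $\theta\ge\lambda^*=\Omega(d^2\ln d)$, or some node has count at least $\lambda'/(nK)=\Omega(\ln d)$. Among the first $dK$ RR sets, every count has mean at most 1. So some count reaches $s$ there with probability at most $dK/s!$, which is $o(1)$ for $s=\Omega(\ln d)$.

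Hence $\theta\ge dK$ with probability $1-o(1)$. By item 3, every selected node then has count at least $T$. By item 1, at most $\rho K/3$ of them are good, and Eq. (1) gives the claim. □

### 3.2 The Dependence on the Accuracy

With $K\ln(ed)$ in place of $M$, the union bound becomes valid. We next show that greedy has little slack at that sample size.

The instance $J_a(d,K)$ has a single user, who is reached by all $d$ strategies. Strategy 1 has the curve $i/K$ and the others have $ai/K$. Thus $\mathit{OPT}=n=1$.

**Theorem 3.** *Let $0<\rho<1-1/e$, $a_\rho=-\ln(1-\rho)$ and $c_\rho=1/(a_\rho-1-\ln a_\rho)$. For every $c\in(0,c_\rho)$ there is $a\in(0,1)$ with the following property. Draw $\lfloor cK\ln d\rfloor$ virtual RR sets of $J_a(d,K)$. With probability $1-o(1)$ as $\min(d,K)\to\infty$, every greedy run, with any tie-breaking, yields a mix of spread less than $\rho\cdot\mathit{OPT}$.*

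The proof is in Appendix A. It shows that greedy takes only a small share of its nodes from each strategy, so the resulting spread is close to $1-e^{-a}$.

For $\rho=1-1/e-\varepsilon$ we have $a_\rho=1-\ln(1+e\varepsilon)$, so $c_\rho\sim2/(e^2\varepsilon^2)$ as $\varepsilon\to0$. The coefficient of $M$ in the sample size of [5] is asymptotically $2(1-1/e)/\varepsilon^2$. The two differ by the factor $e(e-1)\approx4.67$.

## 4 Optimal Sampling on the Lattice

### 4.1 A Bound Independent of the Granularity

A function $F$ on $\mathbb Z_+^d$ is *lattice-submodular* if
$$F(\mathbf x+s\mathbf e_j)-F(\mathbf x)\ge F(\mathbf y+s\mathbf e_j)-F(\mathbf y)\quad\text{whenever }\mathbf x\le\mathbf y,\ x_j=y_j,\ s\ge0. \tag{2}$$
Partial RR sets satisfy Eq. (2) because they are DR-submodular [5]. Virtual RR sets need not be DR-submodular, but they satisfy it too: if the increment newly covers $R$ at $\mathbf y$, it also does so at $\mathbf x$.

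**Lemma 2.** *Let $F\ge0$ be monotone and lattice-submodular. Let $\mathcal D$ be finite and down-closed, let $P=\max_{\mathcal D}F$, and let $\eta\in(0,1]$. There is a set $\mathcal N\subseteq\mathcal D$ of size at most $(e(1+1/\eta))^d$ such that every $\mathbf x\in\mathcal D$ has some $\mathbf y\in\mathcal N$ with $\mathbf y\le\mathbf x$ and $F(\mathbf x)-F(\mathbf y)\le\eta P$.*

*Proof.* Assume $P>0$ and let $u=\eta P/d$. Given $\mathbf x$, we build $\mathbf y$ one coordinate at a time. Write $\mathbf y^j=(y_1,\dots,y_j,0,\dots,0)$, and set
$$\phi_j(s)=F(\mathbf y^{j-1}+s\mathbf e_j)-F(\mathbf y^{j-1}),\qquad m_j=\lfloor\phi_j(x_j)/u\rfloor,\qquad y_j=\min\{s:\phi_j(s)\ge m_ju\}.$$
Then $\mathbf y\le\mathbf x$. Raise the coordinates of $\mathbf y$ to those of $\mathbf x$ one at a time. By Eq. (2), step $j$ gains at most $\phi_j(x_j)-\phi_j(y_j)<u$. Hence $F(\mathbf x)-F(\mathbf y)\le\eta P$.

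By induction on $j$, the integers $m_1,\dots,m_d$ determine $\mathbf y$. They satisfy
$$u\sum_jm_j\le\sum_j\phi_j(y_j)=F(\mathbf y)-F(\mathbf 0)\le P.$$
So at most $\binom{d+\lfloor d/\eta\rfloor}{d}\le(e(1+1/\eta))^d$ points $\mathbf y$ arise. □

Recall that $M^*=\kappa\ln(ed/\kappa)$ with $\kappa=\min(d,K)$.

**Theorem 4.** *Let $f_1,\dots,f_\theta$ be i.i.d. random monotone lattice-submodular functions from $\mathbb Z_+^d$ to $[0,1]$, with mean $f$ and empirical mean $\hat f$. Let $\mathcal D\subseteq\{|\mathbf x|\le2K\}$ be down-closed, and let $p=\max_{\mathcal D}f$. For every $t>0$, with probability at least $1-e^{-t}$,*
$$\max_{\mathcal D}|\hat f-f|=O\left(\sqrt{\frac{p(M^*+t)}\theta}+\frac{M^*+t}\theta\right),$$
*where the implied constant is absolute.*

*Proof.* The general inequalities used here are standard; see [3]. Let $Z=\max_{\mathcal D}|\hat f-f|$ and $\hat p=\max_{\mathcal D}\hat f\le p+Z$.

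Fix the sample, and consider the vectors $v(\mathbf x)=(f_i(\mathbf x))_i$ with the norm $\|v\|^2=\frac1\theta\sum_iv_i^2$. The $f_i$ are monotone with values in $[0,1]$. Therefore $\|v(\mathbf x)\|^2\le\hat p$, and
$$\|v(\mathbf x)-v(\mathbf y)\|^2\le\hat f(\mathbf x)-\hat f(\mathbf y)\qquad\text{for }\mathbf y\le\mathbf x.$$
Apply Lemma 2 to $\hat f$ with $\eta=s^2$. It covers these vectors by at most $N(s)=(e(1+s^{-2}))^d$ balls of radius $s\sqrt{\hat p}$.

Let $\mathrm{Rad}=\mathbb E\max_{\mathcal D}|\frac1\theta\sum_i\pm f_i(\mathbf x)|$, where the signs are independent and uniform. Dudley's entropy bound gives
$$\mathrm{Rad}=O\Big(\sqrt{\hat p/\theta}\int_0^1\sqrt{\ln(2N(s))}\,ds\Big)=O\big(\sqrt{d\hat p/\theta}\big).$$
Massart's finite-class bound gives $\mathrm{Rad}\le\sqrt{2\hat p\ln(2|\mathcal D|)/\theta}$. For $K\le d$ we have $\ln|\mathcal D|\le\ln\binom{d+2K}{2K}=O(M^*)$, and for $K\ge d$ we have $M^*=d$. In both cases $\mathrm{Rad}=O(\sqrt{M^*\hat p/\theta})$.

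By symmetrization and Jensen's inequality,
$$\mathbb EZ\le2\,\mathbb E\,\mathrm{Rad}=O\big(\sqrt{M^*(p+\mathbb EZ)/\theta}\big).$$
Solving gives $\mathbb EZ=O(\sqrt{pM^*/\theta}+M^*/\theta)$.

Finally, each $f_i(\mathbf x)$ has variance at most $p$. The Talagrand–Bousquet inequality therefore gives $Z\le2\,\mathbb EZ+\sqrt{2pt/\theta}+4t/(3\theta)$ with probability at least $1-e^{-t}$. □

By DR-submodularity, $g\le2\,\mathit{OPT}$ on $\{|\mathbf x|\le2K\}$. So there is an absolute constant $C_0$ with the following property. For $y>0$ and $\eta\in(0,1)$, a sample of $\theta(\eta,y)=\lceil C_0(M^*+t)n/(\eta^2y)\rceil$ partial or virtual RR sets satisfies
$$|\hat g(\mathbf x)-g(\mathbf x)|\le\eta\max(\mathit{OPT},y)\quad\text{for all }|\mathbf x|\le2K \tag{3}$$
with probability at least $1-e^{-t}$.

In particular, the lattice greedy of IMM-PRR reaches ratio $1-1/e-\varepsilon$ with this probability from $O((M^*+t)n/(\varepsilon^2\mathit{OPT}))$ partial RR sets. This holds for all monotone DR-submodular activation functions. The same bound gives the ratio $1/2-\varepsilon$ of [5] for partitioned budgets, by taking $\mathcal D$ to be the feasible set.

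### 4.2 A Corrected Algorithm for Independent Strategy Activation

To use Eq. (3) with virtual RR sets, an algorithm must evaluate only prefixes. Since $\hat g$ need not be concave along a coordinate, Algorithm 1 takes several steps at once. Its last jump may have to be cut short. The loss from doing so is controlled by the concavity of the *true* spread.

**Algorithm 1.** PrefixGreedy, with accuracy $\eta\le1/100$.

1. Set $B=\max(1,\lfloor\eta K/(d+1)\rfloor)$, $K'=\lfloor K/B\rfloor$, $F(\mathbf z)=\hat g(B\mathbf z)$ and $\mathbf z=\mathbf 0$.
2. Set $\tau_0=\max_jF((K'+1)\mathbf e_j)$. If $\tau_0=0$, return $\mathbf 0$.
3. For $\tau=\tau_0,(1-\eta)\tau_0,\dots$ while $\tau\ge\tau_0/(10K')$, and for $j=1,\dots,d$:
   - Choose $s\in\{0,\dots,K'+1-z_j\}$ to maximize $F(\mathbf z+s\mathbf e_j)-F(\mathbf z)-\tau s$.
   - If $|\mathbf z|+s\ge K'$, return $B(\mathbf z+(K'-|\mathbf z|)\mathbf e_j)$.
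   - Otherwise set $\mathbf z=\mathbf z+s\mathbf e_j$.
4. Return $B\mathbf z$.

**Lemma 3.** *If $|\hat g-g|\le\eta\,\mathit{OPT}$ on $\{|\mathbf x|\le2K\}$, then PrefixGreedy returns a feasible mix of spread at least $(1-1/e-5\eta)\mathit{OPT}$.*

*Proof.* The output is feasible because $BK'\le K$. Let $\mathbf x^*$ be optimal and let $\mathbf z^\circ=\lceil\mathbf x^*/B\rceil$, coordinatewise. Its coordinates are at most $K'+1$, and $F^\circ:=F(\mathbf z^\circ)\ge(1-\eta)\mathit{OPT}$. If $B=1$, then $|\mathbf z^\circ|\le K'$. Otherwise $K'\ge(d+1)/(2\eta)$, so $|\mathbf z^\circ|\le K'+d+1\le(1+2\eta)K'$.

Throughout the pass with threshold $\tau$, every admissible jump of length $s$ gains at most $s\tau/(1-\eta)$. In the first pass this follows from Eq. (2) and the choice of $\tau_0$. Later, it follows from the maximality of the last choice made for that coordinate, and Eq. (2) preserves it while other coordinates grow. Hence
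$$F^\circ-F(\mathbf z)\le F(\mathbf z\vee\mathbf z^\circ)-F(\mathbf z)\le\frac{|\mathbf z^\circ|\tau}{1-\eta}\le\frac\tau\alpha,\qquad\text{where }\alpha=\frac{1-3\eta}{K'}. \tag{4}$$
A chosen jump of length $s$ gains at least $\tau s$. By Eq. (4), it multiplies $\max(0,F^\circ-F(\mathbf z))$ by at most $e^{-\alpha s}$.

Suppose the algorithm returns in line 3, and let $s'=K'-|\mathbf z|\le s$. The interpolated value
$$\tilde F=(1-s'/s)F(\mathbf z)+(s'/s)F(\mathbf z+s\mathbf e_j)$$
is at least $F(\mathbf z)+\tau s'$. Therefore $\tilde F\ge(1-e^{-\alpha K'})F^\circ\ge(1-1/e-4\eta)\mathit{OPT}$. Both $B\mathbf z$ and $B(\mathbf z+s\mathbf e_j)$ have size at most $2K$, and $g$ is concave along coordinate $j$. So the output has spread at least $\tilde F-\eta\,\mathit{OPT}$.

Suppose it returns in line 4. We have $\tau_0=\max_j\hat g(K\mathbf e_j)\le(1+\eta)\mathit{OPT}$, and the last threshold is below $\tau_0/(10K'(1-\eta))$. Eq. (4) gives $F^\circ-F(\mathbf z)\le\mathit{OPT}/5$, so the spread is at least $(4/5-2\eta)\mathit{OPT}$. A return in line 2 forces $F^\circ=0$, and hence $\mathit{OPT}=0$. □

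The full algorithm, IMM-PFX, sets $t=(\ell+1)\ln n+\ln(\log_2n+4)$ and has two phases.

1. For $y=n,n/2,\dots\ge1/4$, run PrefixGreedy with $\eta=1/100$ on $\theta(1/100,y)$ fresh virtual RR sets. At the first output with $\hat g\ge y$, stop and set $\mathit{LB}=y/2$. If there is none, set $\mathit{LB}=1$.
2. Run PrefixGreedy with $\eta=\varepsilon/100$ on $\theta(\eta,\mathit{LB})$ fresh sets, and return the result.

As in [5], sampling a triggering set costs time proportional to the in-degree, and evaluating a curve costs constant time.

**Theorem 5.** *Assume independent strategy activation and $\mathit{OPT}\ge\max_v\sigma(\{v\})$. Let $n\ge2$, $\ell\ge1$ and $\varepsilon\in(0,1)$. IMM-PFX returns a $(1-1/e-\varepsilon)$-approximation with probability at least $1-n^{-\ell}$. In expectation it uses $O((M^*+\ell\ln n)\,n/(\varepsilon^2\mathit{OPT}))$ RR sets and time*
$$O\Big((M^*+\ell\ln n)\Big(n+m+\log(2K)\sum_v|S_v|\Big)\Big/\varepsilon^2\Big).$$

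*Proof.* With probability at least $1-n^{-\ell-1}$, Eq. (3) holds for every batch. In that case, stopping at $y$ implies $y\le\mathit{OPT}+\max(\mathit{OPT},y)/100$, so $\mathit{LB}\le\mathit{OPT}$. By Lemma 3, a round with $y\le\mathit{OPT}/2$ always stops, so $\mathit{LB}\ge\mathit{OPT}/8$.

Lemma 3 now gives the ratio, and a geometric sum gives the sample count. The failure event multiplies the sample count by at most $O(n)$, so it does not affect the expected order.

A node $v$ lies in an RR set with probability $\sigma(\{v\})/n\le\mathit{OPT}/n$, and each virtual node is drawn by binary search. So one RR set has expected cost $O((n+m+\log(2K)\sum_v|S_v|)\,\mathit{OPT}/n)$. Each batch size is fixed before the batch is drawn, so sampling meets the time bound.

For selection, let $N$ be the number of virtual entries in a batch. For each strategy $j$ and each block of $B$ consecutive levels, count the uncovered RR sets whose first node of $U_j$ lies in that block. Keep the initially nonzero counters in sorted order. Building and updating them costs $O(N\log(2K))$ in total, which is within the sampling bound.

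Gains are scaled prefix sums of these counters, so a pass costs $O(d+\min(N,dK'))$. There are $O(\eta^{-1}\log(2K))$ passes, and $K'=O(\min(K,d/\eta))=O(M^*/\eta)$. A first-phase run thus costs $O((d+N)\log(2K))$, and the passes of the last run cost $O(dM^*\log(2K)/\varepsilon^2)$. Both are within the bound, because $d\le\sum_v|S_v|$ once strategies that reach nobody are deleted. □

### 4.3 A Matching Lower Bound

**Theorem 6.** *There is a constant $D_0$ such that, for all $d\ge D_0$, $K\ge1$ and $\varepsilon\in(0,1/2]$, there is a family of independent cascade instances with independent strategy activation and the following property. Suppose an algorithm knows the graph and the curves, but learns the edge probabilities only from $\theta$ RR sets. If its expected ratio is at least $1-\varepsilon$ on the whole family, then $\theta=\Omega(M^*n/(\varepsilon^2\mathit{OPT}))$.*

*Proof.* Let $D_0=\lceil e^{48}\rceil$, $r=\min(K,\lfloor d/D_0\rfloor)$ and $D=\lfloor d/r\rfloor\ge D_0$. Then $r\ln D=\Omega(M^*)$. Form $r$ groups of $D$ strategies; any remaining strategies reach nobody. Choose $B_b\in\{\lfloor K/r\rfloor,\lceil K/r\rceil\}$ with $\sum_bB_b=K$. Let $\gamma=3\varepsilon/2$, and let $L>8/\varepsilon$ be an integer.

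Strategy $j$ of group $b$ seeds a private source with probability $z_j=\min(x_j/B_b,1)$. The source has an edge of probability $p_j$ to the center of a star with $LB_b$ nodes, whose outgoing edges have probability 1. A hidden set $H$ contains one uniformly random strategy from each group. Set $p_j=1/2$ for $j\in H$, and $p_j=(1-\gamma)/2$ otherwise.

We have $\mathit{OPT}\ge LK/2$ and $n=D(r+LK)$, so $n/\mathit{OPT}\le4D$. Let $Y=\sum_{j\in H}z_j$. Every feasible mix has $\sum_jz_j\le2r$, and since $B_b\le2K/r$,
$$g(\mathbf x)/\mathit{OPT}\le2/L+1-\gamma+2\gamma Y/r. \tag{5}$$

Compare an RR set with one drawn when all $p_j$ equal $(1-\gamma)/2$. Their distributions differ only when the root lies in a hidden star, which has probability at most $1/D$. In that case the KL divergence is $-\frac12\ln(1-\gamma^2)\le\gamma^2$. So the mutual information between $H$ and the output is at most $\theta\gamma^2/D$.

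For a fixed mix and an independent $H$, the inequality $D^z\le1+Dz$ on $[0,1]$ gives $\mathbb E\,D^Y\le e^{2r}$. The Donsker–Varadhan inequality states that $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^\phi$. Apply it to the joint law of $H$ and the output, against the product of their marginals. This yields
$$\mathbb EY\cdot\ln D\le\theta\gamma^2/D+2r.$$
If $\theta\le Dr\ln D/(24\gamma^2)$, then $\mathbb EY\le r/12$. By Eq. (5), the expected ratio is then at most $1-5\varepsilon/4+2/L<1-\varepsilon$. □

By Eq. (3), maximizing $\hat g$ exactly achieves ratio $1-\varepsilon$ with this order of samples, at constant confidence. Taking $\varepsilon=1/2$ in Theorem 6 shows that the factor $M^*$ is already needed for ratio $1/2$. So it cannot be improved in Theorem 5.

## 5 Conclusion and Future Work

At constant accuracy and for large $K\ge d$, the sample size of LIM, in units of $n/\mathit{OPT}$, is $\Theta(K\ln d)$ with anonymous virtual nodes and $\Theta(d)$ when the lattice order is used. The value $d\ln K$ is too small for the first setting and larger than necessary for the second.

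Our lower bounds count RR sets. They do not bound the running time of algorithms that read the edge probabilities directly. It would be interesting to close the factor $e(e-1)$ left by Theorem 3, and to extend IMM-PFX to partitioned budgets.

## Appendix

## A Proof of Theorem 3

For $\tau\ge\lambda>0$, let $I(\tau,\lambda)=\tau\ln(\tau/\lambda)-\tau+\lambda$. This function is homogeneous of degree one, increasing in $\tau$ and decreasing in $\lambda$. A binomial variable with mean at most $\lambda$ reaches $\tau$ with probability at most $e^{-I(\tau,\lambda)}$.

We also use that the coordinates of independent multinomial vectors are negatively associated [7]. So the probability that several of them all reach given thresholds is at most the product of the individual probabilities. The same holds for all of them staying below given thresholds.

**Choice of $a$.** The function $I(1,a)=a-1-\ln a$ decreases on $(0,1)$. Since $c<c_\rho$, the solution of $cI(1,a)=1$ lies below $a_\rho$. Also $-\ln(1-e^{-a})>-\ln a>I(1,a)$ on $(0,1)$. Taking $a$ slightly above that solution, we obtain
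$$cI(1,a)<1<-c\ln(1-e^{-a}),\qquad 1-e^{-a}<\rho.$$
Choose $\zeta>0$ with $cI(1+2\zeta,a)<1$. Then choose $\beta>0$ so small that $1/(1-2\beta)<1+\zeta$, and that $\pi=(1-2\beta)e^{-a/(1-2\beta)}$ satisfies
$$1-\pi<\rho,\qquad -c\ln(1-\pi)>1.$$

Let $b=\lceil\beta K\rceil$, which is at most $2\beta K$ for large $K$. Call a set $S$ of at most $K$ virtual nodes *balanced* if $s_j=|S\cap U_j|\le b$ for all $j$. An RR set misses a balanced $S$ with probability
$$(1-s_1/K)\prod_{j>1}(1-as_j/K)\ge\pi.$$
The mix obtained from $S$ therefore has spread at most $1-\pi<\rho$. It remains to show that every greedy output is balanced.

Let $W(S)$ be the collection of sampled RR sets that miss $S$, and let $w(S)=|W(S)|/(K\ln d)\le c$. Put $a_1=1$ and $a_j=a$ for $j>1$. Condition on which RR sets contain which nodes of a fixed set $S$. Each member of $W(S)$ then contains a given $u\in U_j\setminus S$ with probability
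$$a_j/(K-a_js_j), \tag{6}$$
and the choices remain independent across RR sets and strategies.

**Step 1: the sample is not exhausted.** Let $\mathrm{KL}$ denote the Bernoulli divergence. Since $-c\ln(1-\pi)>1$, there is $w_0\in(0,c\pi)$ with $c\,\mathrm{KL}(w_0/c\,\|\,\pi)>1$. By the Chernoff bound, a fixed balanced $S$ has $w(S)\le w_0$ with probability at most $d^{-(1+\Omega(1))K}$. There are at most $(ed)^K$ such sets. So with probability $1-o(1)$, every balanced $S$ has $w(S)>w_0$.

**Further constants.** Let $\xi=w_0I(1+2\zeta,1+\zeta)$, and choose
$$0<\eta<\min\{1/2,\ \xi\beta/3,\ 1-cI(1+2\zeta,a)\}.$$
For $w\in[w_0,c]$, define $\tau(w)>aw$ by $I(\tau(w),aw)=1-\eta$. By homogeneity, $\tau(w)\ge(1+2\zeta)w$.

By uniform continuity, there is a grid $w_0<w_1<\dots<w_r=c$ with spacing $\Delta<\beta$ such that, for all $w\in[w_0,c]$,
$$\frac{w+\Delta}{1-2\beta}\le(1+\zeta)w,\qquad I\Big(\tau(w),\frac{a(w+\Delta)}{1-\Delta}\Big)\ge1-2\eta. \tag{7}$$
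None of these constants depends on $d$ or $K$. Let $t_i=\tau(w_i)\ln d$.

**Step 2: greedy gains are large.** Fix $S$ with $|S|\le K$, and condition as above on an outcome with $w(S)>w_i$. At least $(d-2)K$ nodes lie outside $S\cup U_1$. By Eq. (6), the number of members of $W(S)$ that contain any one of them dominates $\mathrm{Bin}(\lfloor w_iK\ln d\rfloor,a/K)$. By Stirling's formula, this binomial equals $\lceil t_i\rceil$ with probability
$$d^{-I(\tau(w_i),\,aw_i)-o(1)}=d^{\eta-1-o(1)}.$$
By negative association, no node reaches $t_i$ with probability at most $\exp(-Kd^{\eta-o(1)})$. We take a union bound over at most $r(ed)^K$ pairs $(S,i)$. With probability $1-o(1)$, every greedy step taken from a set $S$ with $w(S)>w_i$ then covers at least $t_i$ new RR sets.

**Step 3: no strategy supplies many such gains.** Suppose the events of Steps 1 and 2 hold, and some greedy run has an unbalanced output. Stop that run when a strategy first has $b$ selected nodes. Let $S_i$ be the set of nodes selected while $w\in(w_i,w_{i+1}]$, and let $S_{>i}=\bigcup_{i'>i}S_{i'}$. By Step 1, these sets partition the selected nodes. By Step 2, every nonempty $S_i$ satisfies
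$$w(S_{>i})\le w_i+\Delta,\quad\text{and each }u\in S_i\text{ lies in at least }t_i\text{ members of }W(S_{>i}). \tag{8}$$

We bound the probability that any such sequence exists. Fix disjoint sets $S_{r-1},\dots,S_0$ whose union is balanced and has exactly $b$ nodes of some strategy. Call a strategy *heavy* if it is strategy 1 or has more than $\Delta K$ nodes in the union, and *light* otherwise. Use the same terms for its nodes. There are at most $h=1+1/\Delta$ heavy strategies, and the union has at least $\beta K$ heavy nodes.

Reveal the memberships of $S_{r-1},\dots,S_0$ in this order. Suppose $w(S_{>i})\le w_i+\Delta$. By Eqs. (6) and (7), a node of $S_i$ reaches $t_i$ with conditional probability at most $d^{-(1-2\eta)}$ if it is light, and at most $d^{-\xi}$ if it is heavy. By negative association, a sequence with $s$ light nodes satisfies Eq. (8) with probability at most $d^{-\xi\beta K-(1-2\eta)s}$.

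There are at most $(d+1)^h(r+1)^{hK}$ ways to choose the heavy strategies, their nodes and the indices $i$ of those nodes. There are at most $(rdK)^s/s!$ ways to choose $s$ light nodes and their indices. The total probability is therefore at most
$$(d+1)^h(r+1)^{hK}d^{-\xi\beta K}\sum_{s\le K}\frac{(rKd^{2\eta})^s}{s!}\ \le\ (d+1)^h\big((r+1)^he^r\big)^Kd^{-\xi\beta K/3}.$$
This tends to 0 as $\min(d,K)\to\infty$. Hence, with probability $1-o(1)$, every greedy output is balanced. □
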